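# Optimal Accuracy of Cycle Expansions for Hidden Markov Processes.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle expansion expresses the entropy of a Hidden Markov Process (HMP) through the spectral radii of products of its transfer matrices. We determine how much can be extracted from the products of length at most $K$. The alphabet is fixed, the transition probabilities lie within a fixed factor of a reference distribution, and the number of hidden states is arbitrary. For this class a linear program, applied to the first $K$ terms of the expansion, gives the entropy with error at most $C^KK^{-K/2}$, whereas plain truncation may converge only exponentially. Apart from the value of $C$, this is the best possible worst-case error. Two binary processes of the class, with $2K+8$ hidden states, share all spectra and all block probabilities up to length $K$, yet their entropies differ by at least $c^KK^{-K/2}$. The same law holds for the moment-generating function at each fixed positive order other than one. If zero transition probabilities are allowed, the zeta function can have a natural boundary.

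## I. Introduction.

A Hidden Markov Process (HMP) arises when a finite Markov chain is watched through a channel without memory. No general closed expression is known for its entropy. Blackwell [2] wrote it as an integral over the stationary law of the filter. Birch [3] bracketed it by conditional entropies of finite blocks, which converge exponentially when the transition probabilities are positive.

Allahverdyan [1] brought to this problem the cycle expansion of dynamical zeta functions [4, 5]. The entropy and the moment-generating function are obtained from a power series whose $K$th term involves products of at most $K$ transfer matrices. The series is argued in [1] to converge exponentially. A footnote there suggests that rearranging its terms might speed it up, and leaves the matter open.

Faster schemes are known for a fixed set of positive $L\times L$ matrices. Building on Ruelle's determinants [6], Pollicott [7] approximated Lyapunov exponents with error $O(\exp[-\gamma K^{L/(L-1)}])$. Jurga and Morris [8] made the constants explicit for $L=2$, and Morris [9] treated generalized Lyapunov exponents. These are the closest earlier results. Their constants depend on the matrices, and the exponent $L/(L-1)$ tends to one as $L$ grows. They therefore do not say whether the gain survives for large hidden spaces, and they set no limit on further improvement.

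Here we settle both points under the two-sided mixing condition familiar from filtering theory. Uniformly in $L$, the least worst-case error attainable from cycles of length at most $K$ is
$$\exp\left[-\tfrac12K\ln K+O(K)\right].$$
The upper bound uses only the coefficients of the expansion in [1]. The lower bound allows the full spectra of all products and all block probabilities up to length $K$. It thus applies to every rearrangement of the expansion, to determinant methods built from these spectra, and to extrapolations of block entropies.

The factor $K^{-K/2}$ is the one in Fredholm's estimate for the determinant of a bounded kernel [10]. That estimate concerns a linear problem, whereas the entropy depends on the nonlinear filter. Our main task is to carry it over to the filter, with constants independent of the dimension.

Section II defines the class of processes and states the result. Section III writes the zeta function as a ratio of entire functions of controlled growth. Section IV turns this into a resummation. Section V constructs the processes that give the lower bound. Section VI shows what happens when either half of the mixing condition is dropped. The last section is a summary, and two technical lemmas are proved in the Appendices.

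## II. Definitions and the main result.

### A. The process and its zeta function.

The hidden chain is stationary, with states $s=1,\dots,L$ and transition matrix $\mathbb P_{ss'}=p(s|s')$. State $s$ emits the symbol $x\in\{1,\dots,M\}$ with probability $\pi(x|s)$. Symbols that are never emitted are discarded. Let $D_x$ be the diagonal matrix with entries $\pi(x|s)$, and let $T(x)=D_x\mathbb P$.

For a word $w=(x_1,\dots,x_k)$ we denote by $P(w)$ its probability, and by $\lambda_w$ the spectral radius of $T_w=T(x_k)\cdots T(x_1)$. The entropy is
$$h=-\lim_{k\to\infty} \frac1k\sum_{|w|=k}P(w)\ln P(w).$$
As in [1], put
$$Z_k(n)=\sum_{|w|=k}\lambda_w^n,\qquad \Lambda(n)=\lim_{k\to\infty}Z_k(n)^{1/k},$$
$$\xi(z,n)=\exp\Big[-\sum_{k\ge1}\frac{z^k}{k}Z_k(n)\Big]=\sum_{k\ge0}\varphi_k(n)z^k .\tag{1}$$
Here $\Lambda(n)$ is the moment-generating function, and the last series is the cycle expansion. The lists $\varphi_1,\dots,\varphi_K$ and $Z_1,\dots,Z_K$ determine each other. The plain truncation of [1] is
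$$h_K=-\sum_{k\le K}\varphi_k'(1)\Big/\sum_{k\le K}k\varphi_k(1).\tag{2}$$

### B. The class of processes.

Fix $R>1$ and $M\ge2$. Let $\mathcal H(R,M)$ consist of the HMP with at most $M$ symbols, and any number of hidden states, for which some positive probability vector $\nu$ satisfies
$$R^{-1}\nu(s)\le p(s|s')\le R\,\nu(s)\qquad\text{for all } s,s'.\tag{3}$$
The emission probabilities are unrestricted and may vanish. Every positive $\mathbb P$ satisfies (3) for some $R$.

**Theorem 1.** *There are constants $C,c>0$, depending only on $R$ and $M$, such that the following holds for every $K\ge1$.*

*(a) There is a function $\hat h_K$ of the numbers $\varphi_k(1),\varphi_k'(1)$, $k\le K$, with*
$$|\hat h_K-h|\le C^KK^{-K/2}\qquad\text{for every process in }\mathcal H(R,M).$$

*(b) The class $\mathcal H(R,2)$ contains two processes with $L=2K+8$ for which $P(w)$ and the characteristic polynomial of $T_w$ agree whenever $|w|\le K$, while*
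$$|h-\tilde h|\ge c^KK^{-K/2}.$$

*(c) Fix $n>0$, $n\neq1$, and let the constants depend also on $n$. Then (a) holds for $\Lambda(n)$, with the data $\varphi_k(n)$, $k\le K$. For all sufficiently large $K$, (b) holds for $\Lambda(n)$ as well.*

Any rule that uses only the data in (b) errs by at least half the gap on one of the two processes. Hence the cycle length that is necessary and sufficient for accuracy $\varepsilon$ on the whole class is
$$K=(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .\tag{4}$$
The number of spectral radii to be computed is then $\varepsilon^{-o(1)}$, whatever the value of $L$. There is no conflict with [7–9], since $L$ grows with $K$ in (b).

### C. Notations for constants and singular values.

The constants $C,c$ and those implied by $O(\cdot)$ may change from line to line. They depend on $R$, $M$ and, where relevant, $n$. They never depend on $L$ or $K$.

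For an operator with singular values $\sigma_i$, write $\|A\|_\alpha^\alpha=\sum_i\sigma_i^\alpha$. We use four standard facts [11, 12]:

- For $\alpha\le1$, $\|A+B\|_\alpha^\alpha\le\|A\|_\alpha^\alpha+\|B\|_\alpha^\alpha$.
- The eigenvalues $\theta_i$ of $A$ satisfy $\sum_i|\theta_i|^\alpha\le\|A\|_\alpha^\alpha$.
- $\|A_1\cdots A_m\|_{2/m}\le\prod_i\|A_i\|_2$.
- $\|A\otimes B\|_\alpha=\|A\|_\alpha\|B\|_\alpha$, and the exterior powers obey $\|\wedge^jA\|_\alpha^\alpha\le\|A\|_\alpha^{\alpha j}/j!$.

## III. The zeta function as a ratio of entire functions.

### A. The filter and its loss of memory.

We represent vectors by their densities $v$ with respect to $\nu$, and write $\langle v\rangle=\sum_s\nu(s)v(s)$. Put $A_x=\mathbb PD_x$ and $A_w=A_{x_k}\cdots A_{x_1}$. The matrices $A_w$ and $T_w$ have the same spectrum. Define
$$\ell_w(v)=\langle A_wv\rangle,\qquad f_w(v)=\frac{A_wv}{\ell_w(v)},\qquad \mathcal V=\{v:\ \langle v\rangle=1,\ R^{-1}\le v\le R\}.$$
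Thus $\ell_w(v)$ is the probability of $w$ when the first hidden state has density $v$. By (3), $f_w(v)\in\mathcal V$ whenever $v\ge0$ and $\ell_w(v)>0$.

In the Hilbert metric $d(v,v')=\max\ln(v/v')-\min\ln(v/v')$, the set $\mathcal V$ has diameter at most $4\ln R$. Birkhoff's theorem [13] says that a linear map of a cone into itself, with image of diameter $\Delta$, contracts the Hilbert metric by the factor $\tanh(\Delta/4)$. With $\tau=\tanh\ln R$ we therefore have, on $\mathcal V$,
$$d(f_xv,f_xv')\le\tau\,d(v,v'),\qquad|\ln\ell_w(v)-\ln\ell_w(v')|\le d(v,v').\tag{5}$$
The first inequality also holds with $\mathbb P$ in place of $f_x$. The second holds because $v/v'$ takes values on both sides of $1$.

Let $a_k=-Z_k'(1)/k$. Appendix A derives the following from (5).

**Lemma 1.** *For fixed $n>0$ there is $\tau_1<1$ such that, uniformly on $\mathcal H(R,M)$,*
$$a_k=h+O(\tau_1^k),\qquad Z_k(n)=\Lambda(n)^k[1+O(\tau_1^k)],\qquad c\le\Lambda(n)\le C.$$

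### B. Statement.

It is enough to use cycles whose length is a multiple of a fixed integer $m$. Define
$$\Xi(\zeta,n)=\exp\Big[-\sum_{k\ge1}\frac{\zeta^k}{k}Z_{km}(n)\Big],\qquad\text{so that}\qquad \Xi(z^m,n)=\prod_{\omega^m=1}\xi(\omega z,n).$$

**Theorem 2.** *There is $m=m(R,M)\ge2$ such that, for every process in $\mathcal H(R,M)$ and $\operatorname{Re}n>0$,*
$$\Xi=\frac FG,\qquad F=\prod_i(1-\zeta\theta_i^+),\quad G=\prod_i(1-\zeta\theta_i^-),\qquad\sum_i|\theta_i^\pm|^{2/m}\le C .$$
*The constant is uniform for bounded $n$. The functions $F,G$ are holomorphic in $(\zeta,n)$, and are real for real $\zeta,n$.*

The proof occupies the rest of this section. We write $\alpha=2/m$ and assume $L\ge2$, the case $L=1$ being trivial.

### C. A norm adapted to the emissions.

Let $c_x=\sum_s\nu(s)\pi(x|s)$, and let $\|\cdot\|$ be the norm of
$$H=L^2(\tilde\nu),\qquad\tilde\nu(s)=\nu(s)\sum_x\pi(x|s)/c_x .$$
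This choice prevents rare symbols from spoiling the estimates. The measure $\tilde\nu$ has mass at most $M$, and it dominates both $\nu$ and each probability vector $\nu\,\pi(x|\cdot)/c_x$. Hence (3) gives
$$\|A_x\|_2\le RMc_x,\qquad |A_xv|\le Rc_x\|v\|,\qquad A_x1\ge c_x/R,$$
the last two inequalities being pointwise. For $|w|=m$ it follows that
$$\|A_w\|_\alpha\le(R^2M)^m\ell_w(1),\qquad \ell_w(|v|)\le R^2\|v\|\,\ell_w(1).\tag{6}$$

Put $v_w=f_w(1)$ and $E_wv=A_wv-\ell_w(v)v_w$. For $v\ge0$, the vector $A_{x_1}v$ is a multiple of an element of $\mathcal V$. So (5) gives $|E_wv|\le C\tau^m\ell_w(v)$ pointwise. Expanding a general $v$ in point masses and using (6), we obtain
$$\|E_w\|\le C\tau^m\ell_w(1),\tag{7}$$
with $C$ independent of $m$.

### D. Local coordinates.

Let $H_0=\{y\in H:\langle y\rangle=0\}$ and $\rho=1/(8R^3)$. To each word $u$ of length $m$ attach the chart $v=v_u+\rho y$, where $y\in H_0$ and $\|y\|<1$. For $|u|=|w|=m$,
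$$f_w(v_u+\rho y)=v_w+\rho\,\frac{e+Ny}{1+b(y)},\qquad \ell_w(v_u+\rho y)=\ell_w(v_u)\,[1+b(y)],\tag{8}$$
where
$$b(y)=\frac{\rho\,\ell_w(y)}{\ell_w(v_u)},\qquad e=\frac{E_wv_u}{\rho\,\ell_w(v_u)},\qquad N=\frac{E_w|_{H_0}}{\ell_w(v_u)} .$$
Since $\ell_w(1)/R\le\ell_w(v_u)\le1$, Eq. (6) gives $\|b\|\le1/8$. By (7) we can now fix $m=m(R,M)\ge2$ so that $\|e\|,\|N\|\le1/8$. The operator $E_w$ is $A_w$ followed by a projection of bounded norm, so (6) also gives $\|N\|_\alpha\le C$.

Let $\mathcal F$ be the symmetric Fock space over $H_0$ [14]. Its elements are the power series $\phi(y)=\sum_k\phi_k(y^{\otimes k})$, where $\phi_k$ is a symmetric $k$-linear form. The norm is $\|\phi\|^2=\sum_k\|\phi_k\|^2$, with the Hilbert tensor norm on each $\phi_k$. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $\alpha\le1$, $\|e\|,\|b\|,\|N\|\le1/8$ and $\|N\|_\alpha\le C_0$. For complex $t$, the operator*
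$$\mathcal C^{t}\phi(y)=[1+b(y)]^t\,\phi\Big(\frac{e+Ny}{1+b(y)}\Big)$$
*on $\mathcal F$ satisfies $\|\mathcal C^t\|_\alpha\le C(8/7)^{|t|}$, where $C$ depends only on $\alpha$ and $C_0$. A product of such operators, written as $\phi\mapsto g\cdot(\phi\circ f)$, has trace $g(y_*)/\det[1-f'(y_*)]$. Here $y_*$ is the unique fixed point of $f$ in the unit ball.*

### E. Transfer operators and their traces.

Denote by $\mathcal C^t_{uw}$ the operator of Lemma 2 built from (8). For $1\le j\le L$, let $\mathcal L_j$ act on the sum of $M^m$ copies of $\mathcal F\otimes\wedge^jH$, with blocks
$$(\mathcal L_j)_{uw}=\ell_w(v_u)^{n-j}\;\mathcal C^{n-j}_{uw}\otimes\wedge^jA_w^\dagger .$$
By (6), the factor $\ell_w(v_u)^{-j}$ is compensated by the exterior power up to $C^j$. Lemma 2 then gives
$$\|\mathcal L_j\|_\alpha^\alpha\le C^j/j!\,.\tag{9}$$

The diagonal terms of $\mathcal L_j^k$ correspond to the words $w$ of length $km$. The map belonging to $w$ is $f_w$, written in the chart of the last $m$ symbols of $w$. It sends the unit ball into the ball of radius $2/7$, and the iterates of the centre converge to the Perron vector of $A_w$. This vector is therefore the fixed point. The weight there is $\lambda_w^{n-j}$. The derivative has eigenvalues $\mu_i/\lambda_w$, where $\mu_2,\dots,\mu_L$ are the other eigenvalues of $A_w$. Thus
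$$\operatorname{tr}\mathcal L_j^k=\sum_{|w|=km}\frac{\lambda_w^{n-j}\operatorname{tr}\wedge^jA_w}{\prod_{i\ge2}(1-\mu_i/\lambda_w)} .\tag{10}$$

As in [6], an alternating sum removes the denominators. Apply $-t\,d/dt$ to $\det(1-tA_w)=\sum_j(-t)^j\operatorname{tr}\wedge^jA_w$ and set $t=1/\lambda_w$. This gives
$$\prod_{i\ge2}(1-\mu_i/\lambda_w)=\sum_{j\ge1}(-1)^{j-1}j\,\lambda_w^{-j}\operatorname{tr}\wedge^jA_w .$$
Consequently $Z_{km}(n)=\sum_j(-1)^{j-1}j\operatorname{tr}\mathcal L_j^k$, and $\Xi=F/G$ with
$$F=\prod_{j\ \rm odd}\det(1-\zeta\mathcal L_j)^j,\qquad G=\prod_{j\ \rm even}\det(1-\zeta\mathcal L_j)^j .$$
By (9), $\sum_i|\theta_i^\pm|^\alpha\le\sum_jjC^j/j!$, which is bounded independently of $L$. The Taylor coefficients of $F$ and $G$ are polynomials in the traces (10). They are holomorphic in $n$ and real for real $n$, and the bound just obtained makes the Taylor series converge locally uniformly. This proves Theorem 2. ∎

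## IV. Resummation of the cycle expansion.

### A. Entire functions of controlled growth.

Call an entire function *tame* if it is bounded by $C\exp(C|\zeta|^\alpha)$. Sums and products of tame functions are tame. The functions $F$ and $G$ are tame, because $\ln(1+x)\le x^\alpha/\alpha$. By Cauchy's estimate, so are $\partial_nF$ and $\partial_nG$.

The Taylor coefficients of a tame function are bounded by
$$\omega_k=C^{k+1}(k!)^{-m/2}.\tag{11}$$
Conversely, (11) implies tameness, since $\sum_kx^k(k!)^{-1/\alpha}\le\exp(x^\alpha/\alpha)$.

Let $J=\lfloor K/m\rfloor$, so that $m(J+1)>K$. Summing (11) over $k>J$ gives the basic estimate:
$$W\ \text{tame},\quad W=O(\zeta^{J+1})\qquad\Longrightarrow\qquad|W(\zeta)|\le C^KK^{-K/2}\quad\text{for }|\zeta|\le C.\tag{12}$$

We also need denominators that are not small at the point of interest.

**Lemma 3.** *Let $B=U_0/V_0$, where $U_0$ is tame and $V_0=\prod_i(1-\zeta\theta_i)$ has real coefficients and $\sum_i|\theta_i|^\alpha\le C$. Suppose that $B$ is holomorphic for $|\zeta|<r\zeta_0$, where $r>1$ is fixed and $c\le\zeta_0\le C$. Then $B=U/V$ with $U,V$ tame, $V$ real, and $|V|\ge c$ for $|\zeta|\le\zeta_0$.*

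*Proof.* Let $V$ be the product of the factors with $|\theta_i|\le1/(r\zeta_0)$. For $|\zeta|\le\zeta_0$ we have $|V|\ge\exp(-C\sum_i|\theta_i|)\ge c$.

The function $U=BV$ is holomorphic for $|\zeta|<r\zeta_0$. It also equals $U_0$ divided by the omitted factors, whose zeros all lie in that disc. So $U$ is entire. For $|\zeta|\ge2r\zeta_0$ each omitted factor has modulus at least one, whence $|U|\le|U_0|$. The maximum principle handles smaller $|\zeta|$. ∎

### B. The entropy.

Consider
$$B(\zeta)=(1-\zeta)\sum_{k\ge1}a_{km}\zeta^k=\frac{1-\zeta}{m}\;\frac{G\,\partial_nF-F\,\partial_nG}{FG}\bigg|_{n=1}.$$
By Lemma 1, $B$ is holomorphic in a fixed disc of radius larger than one, and $B(1)=h$. Lemma 3 gives $B=U/V$ with $U,V$ tame and real, and we may normalize $V(1)=1$. Fix the constant in (11) so that the coefficients of $U$ and $V$ are bounded by $\omega_k$ throughout $\mathcal H(R,M)$.

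The rule is a constrained Padé approximation. Find real polynomials $\hat U,\hat V$ of degree at most $J$ such that
$$\hat U=B\hat V+O(\zeta^{J+1}),\qquad|\hat U_k|,|\hat V_k|\le\omega_k,\qquad\hat V(1)\ge\tfrac12,\tag{13}$$
and return $\hat h_K=\hat U(1)/\hat V(1)$.

This is a linear program. It involves only $a_m,\dots,a_{Jm}$, which are determined by $\varphi_k(1),\varphi_k'(1)$ with $k\le K$. Once $K$ exceeds a constant it is feasible, since the truncations of $U$ and $V$ satisfy (13).

For any solution, $W=\hat UV-U\hat V=V(\hat U-B\hat V)$ is tame and is $O(\zeta^{J+1})$. Since $W(1)=\hat U(1)-h\hat V(1)$, Eq. (12) yields
$$|\hat h_K-h|\le2|W(1)|\le C^KK^{-K/2}.$$
For the finitely many remaining $K$ take $\hat h_K=0$ and enlarge $C$. This proves Theorem 1(a). ∎

### C. The moment-generating function.

Put $y=\Lambda(n)^m$. By Lemma 1, $\Xi=(1-y\zeta)e^{g(\zeta)}$, where $g$ is holomorphic and uniformly bounded for $|\zeta|<r/y$, with a fixed $r>1$. Apply Lemma 3 with $\zeta_0=1/y$ to get $\Xi=U/V$.

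Take two processes of the class with the same $\varphi_k(n)$, $k\le K$, and suppose $y\ge\tilde y$. The function
$$W=U\tilde V-\tilde UV=V\tilde V(\Xi-\tilde\Xi)$$
is tame and is $O(\zeta^{J+1})$. At $\zeta=1/y$ we have $\Xi=0$, so $|W(1/y)|\ge c\,(1-\tilde y/y)$. By (12),
$$|\Lambda(n)-\tilde\Lambda(n)|\le C^KK^{-K/2}.$$
It therefore suffices to return $\Lambda(n)$ of any process in the class that has the given data. This proves the upper bound in Theorem 1(c). ∎

## V. Two processes with the same short cycles.

### A. Definition.

We use HMP with an unambiguous symbol, like those solved in [1]. State $0$ emits the symbol $1$, and states $s=1,\dots,\Gamma$, with $\Gamma=2K+7$, emit the symbol $2$. Put
$$\vartheta_s=\frac{2\pi s}{\Gamma},\qquad q=\frac23,\qquad\delta=\frac{1-R^{-1}}{28},\qquad\eta=\frac{\delta}{\sqrt{K+1}} .$$
A bar over a function of $s$ denotes its average over $s=1,\dots,\Gamma$.

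The idea is to carry a weak signal through about $K$ Fourier modes before it affects the output. The Rudin–Shapiro signs $\varepsilon_j=\pm1$ satisfy $|\sum_{j=2}^{K+2}\varepsilon_je^{ij\vartheta}|\le5\sqrt{K+1}$ for all real $\vartheta$ [15]. Hence the kernel
$$Q(s,s')=2\delta\cos(\vartheta_s-\vartheta_{s'})+2\eta\sum_{j=2}^{K+2}\varepsilon_j\cos[(j+1)\vartheta_s-j\vartheta_{s'}]$$
obeys $|Q|\le12\delta$. It acts by $Qv(s)=\Gamma^{-1}\sum_{s'}Q(s,s')v(s')$, and
$$Q\cos\vartheta=\delta\cos\vartheta,\qquad Q\cos j\vartheta=\eta\,\varepsilon_j\cos(j+1)\vartheta\quad(2\le j\le K+2).$$
It annihilates the constants and $\cos(K+3)\vartheta$. Let
$$g=\delta(\cos\vartheta+\cos2\vartheta),\qquad\beta=2\delta\cos\vartheta+\sum_{j=K+1}^{K+3}\beta_j\cos j\vartheta,\qquad|\beta_j|\le4\delta .$$
For $s,s'\ge1$ define
$$p(0|0)=\tfrac13,\qquad p(s|0)=\tfrac q\Gamma[1+g(s)],$$
$$p(0|s')=\tfrac13[1+2\beta(s')],\qquad p(s|s')=\tfrac q\Gamma[1+Q(s,s')-\beta(s')].\tag{14}$$
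Each column sums to one, and each bracket lies within $28\delta$ of one. So (3) holds with $\nu(0)=1/3$ and $\nu(s)=q/\Gamma$.

### B. Gaps between the unambiguous symbols.

The observed process is a renewal process. Let $S_k$ be the probability that a symbol $1$ is followed by at least $k$ symbols $2$. Then $r_k=S_{k-1}-S_k$ is the law of the distance between successive $1$'s, and its mean is $\bar r=\sum_{k\ge0}S_k$.

By induction from (14), the probability of going from $0$ to $s$ in $k\ge1$ steps without returning to $0$ is $q^k[\kappa_k+Q^{k-1}g(s)]/\Gamma$. Here $S_k=q^k\kappa_k$, $\kappa_1=1$, and
$$\kappa_k-\kappa_{k+1}=\overline{\beta\,Q^{k-1}g}=\delta^{k+1}\pm\tfrac12\delta\,\eta^{k-1}\beta_{k+1}.\tag{15}$$
The last term is present only for $k=K,K+1,K+2$.

The first process has all $\beta_j=0$. Its gap law does not depend on $K$:
$$r_1=\frac q2,\qquad r_k=q^k(d_0+d_1\delta^k)\quad(k\ge2),\tag{16}$$
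$$d_0=\frac12\Big(1-\frac{\delta^2}{1-\delta}\Big),\qquad d_1=\frac{3/2-\delta}{1-\delta}.$$
In particular $r_k<q^k$ and $\bar r\le3$.

For the second process, choose the three $\beta_j$ so that $S_{K+1}$ decreases by $\epsilon$, $S_{K+2}$ increases by $\epsilon$, and the other $S_k$ are unchanged. By (15) this can be done with $|\beta_j|\le4\epsilon\, q^{-K-2}/(\delta\eta^{K+1})$. We may therefore take
$$\epsilon=\delta^2q^{K+2}\eta^{K+1}\ge c^KK^{-K/2}.\tag{17}$$
The gap law changes by $(\epsilon,-2\epsilon,\epsilon)$ at $k=K+1,K+2,K+3$. Its mean does not change.

### C. The data agree.

Let $|w|\le K$. Suppose first that $w$ contains a $1$. Then $T_w$ has rank one, and its trace is the product of the $r_k$ over the cyclic gaps of $w$. These gaps are at most $K$, so the characteristic polynomials agree. Further, if $w$ begins with $i$ and ends with $i'$ symbols $2$, then $P(w)$ equals $S_iS_{i'}/\bar r$ times the product of the $r_k$ over the inner gaps. This also agrees.

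The probability of the word $2\cdots2$ agrees by normalization. For its spectrum, note that $T(2)$ has a zero row at state $0$. Its block on the other states is $v\mapsto q(\bar v+Qv-\overline{\beta v})$. This block multiplies constants by $q$ and acts as $qQ$ modulo constants. Its spectrum is therefore independent of $\beta$.

### D. The entropies and generating functions differ.

A renewal process has entropy $h=-\bar r^{-1}\sum_kr_k\ln r_k$. Concavity of $-x\ln x$ gives
$$h-\tilde h\ \ge\ \frac\epsilon{\bar r}\ln\frac{r_{K+1}r_{K+3}}{r_{K+2}^2}
=\frac\epsilon{\bar r}\ln\Big[1+\frac{d_0d_1(1-\delta)^2\delta^{K+1}}{(d_0+d_1\delta^{K+2})^2}\Big]\ \ge\ c\,\delta^K\epsilon .$$
With (17), this proves Theorem 1(b). ∎

Splitting cycles into gaps gives, for either process,
$$\xi(z,n)=(1-q^nz)[1-\Psi(z)],\qquad\Psi(z)=\sum_kr_k^nz^k.\tag{18}$$
Thus $1/\Lambda(n)$ is the root of $\Psi=1$ in $(0,q^{-n})$. Let $z_0$ be this root for the first process, and put $y_0=q^{n-1}z_0$. We have
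$$\sum_kr_k\,(r_k/q^k)^{n-1}y_0^k=1 .$$
Since $r_k<q^k$ and $n\ne1$, this forces $y_0\neq1$. Expanding in $\epsilon$, we obtain for $K\to\infty$
$$\tilde\Psi(z_0)-1=n\,\epsilon\,d_0^{\,n-1}y_0^{K+1}\big[(1-y_0)^2+o(1)\big]+O(C^K\epsilon^2).$$
The last term is negligible, because $\epsilon$ decays faster than any exponential. The derivative $\tilde\Psi'$ is uniformly bounded near $z_0$, because $\tilde r_k\le2q^k$. The root of $\tilde\Psi=1$ is therefore at distance at least $c^K\epsilon$ from $z_0$. This completes Theorem 1(c). ∎

### E. Plain truncation is only exponential.

The fixed process (16) also shows that resummation is needed. By (18), for $k\ge3$,
$$\varphi_k(n)=q^{kn}\big[(d_0+d_1\delta^{k-1})^n-(d_0+d_1\delta^k)^n\big].$$
Consequently
$$\varphi_k'(1)+hk\varphi_k(1)=(q\delta)^k\big[k\,(h+\ln q)\,d_1(\delta^{-1}-1)+O(1)\big].$$
Here $h+\ln q>0$, because $r_k<q^k$.

The sum of the left-hand side over all $k$ vanishes, since $h=-\partial_n\xi/\partial_z\xi$ at $z=n=1$. Hence $h_K-h$ is the sum over $k>K$ divided by $\sum_{k\le K}k\varphi_k(1)$, which tends to $-(1-q)\bar r\ne0$. So the error of (2) is of exact order $K(q\delta)^K$.

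## VI. The role of the mixing condition.

### A. Without the upper bound.

Keep only $p(s|s')\ge R^{-1}\nu(s)$, and allow $\nu$ to be a point mass. Then short cycles give at best exponential accuracy.

To see this, let the hidden state count the symbols $2$ since the last $1$, capped at $K+1$. In the first process every state returns to $0$ with probability $p$. In the second, state $K$ does so with probability $p'$, where $\max(\frac12,R^{-1})\le p<p'<1$. Both satisfy the lower bound, with $\nu$ concentrated at $0$.

Gaps of length at most $K$ have the same probabilities, and the triangular matrices $T(2)$ have the same diagonal. So all spectra agree for $|w|\le K$. The entropies differ by at least $p(1-p)^K[\chi(p)-\chi(p')]$, where $\chi(p)=-p\ln p-(1-p)\ln(1-p)$.

### B. Without the lower bound.

Now the conclusion of Theorem 2 can fail for a single mixing chain. Take five states: a state $0$ emitting $3$, and states $\mathsf a_x,\mathsf b_x$ emitting $x=1,2$. The transitions are:

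- from $\mathsf a_1$ or $\mathsf a_2$ to $\mathsf a_1,\mathsf a_2,0$, with probabilities $\frac14,\frac14,\frac12$;
- from $\mathsf b_1$ or $\mathsf b_2$ to $\mathsf b_1,\mathsf b_2,0$, with probabilities $\frac18,\frac38,\frac12$;
- from $0$ to $\mathsf a_1,\mathsf b_2,0$, with probability $\frac13$ each.

The process is unifilar, so its entropy is elementary. Nevertheless *$\xi(z,1)$ has a circle as its natural boundary.* The argument follows Hecke's treatment of power series driven by an irrational rotation [16].

If $w$ contains a $3$, then $\lambda_w=\operatorname{tr}T_w$. Otherwise the nonzero eigenvalues of $T_w$ are $4^{-k}$ and $3^j8^{-k}$, where $k=|w|$ and $j$ counts the $2$'s. With the irrational number $\gamma=\log_32$ we get
$$Z_k(1)=\operatorname{tr}\mathbb P^k-Y_k,\qquad Y_k=4^{-k}\sum_j\binom kj\min(1,3^{j-k\gamma}).$$
Define $\sigma$ by $3^\sigma=\gamma/(1-\gamma)$. Since $\frac12<\gamma<\frac34$, we have $0<\sigma<1$. Put $\psi(y)=3^{-\sigma y}\min(1,3^y)$ and $z_*=4e^{-\chi(\gamma)}$. Then $z_*^kY_k$ is the mean of $\psi(j-k\gamma)$ under the binomial law with parameters $k,\gamma$. The function $\psi$ decays exponentially in both directions, so the local de Moivre–Laplace theorem gives
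$$\sqrt{2\pi k\gamma(1-\gamma)}\;z_*^kY_k=\Phi(k\gamma)+o(1),\qquad\Phi(y)=\sum_{j\in\mathbb Z}\psi(j-y).$$
The function $\Phi$ is continuous with period one. Its Fourier coefficients are
$$\frac{\ln3}{(\sigma\ln3-2\pi il)\,[(1-\sigma)\ln3+2\pi il]},\qquad l\in\mathbb Z,$$
and none of them vanishes.

By equidistribution, the averages of $\Phi(k\gamma)e^{-2\pi ilk\gamma}$ over $k$ converge to these coefficients. Summation by parts shows that $\sum_kY_kz^k$ grows like $(z_*-|z|)^{-1/2}$ along the radius to each point $z_*e^{-2\pi il\gamma}$. These points are dense on the circle $|z|=z_*$.

The series differs from $z\,\partial_z\ln\xi(z,1)$ by a rational function. Hence $\xi(z,1)$ has no meromorphic continuation across any arc of this circle. The same argument along the multiples of $m$ applies to $\Xi(\zeta,1)$ for every $m$. ∎

## VII. Summary.

We determined how far the cycle expansion of [1] can be improved for HMP with a fixed alphabet that satisfy (3). Its terms can be resummed so that the error in the entropy is at most $C^KK^{-K/2}$, independently of the number of hidden states. On the same class, no use of spectra and block probabilities up to length $K$ has worst-case error below $c^KK^{-K/2}$. This fixes the required cycle length (4), including its leading constant. The moment-generating function obeys the same law.

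The lower bound is a worst-case statement with $L$ proportional to $K$. It does not limit what can be achieved at fixed $L$. We did not determine the best constants $c$ and $C$, nor study rounding errors in (13). For $\Lambda(n)$ we proved that a rule of the stated accuracy exists, but gave no efficient procedure.

## Appendix A: Proof of Lemma 1.

Let $v_{\rm st}\in\mathcal V$ be the stationary density, and let $v_w^*\in\mathcal V$ be the Perron vector of $A_w$. Then $P(w)=\ell_w(v_{\rm st})$ and $\lambda_w=\ell_w(v_w^*)$. Split a word of length $k$ as $w=uu'$, with $|u'|=k'=\lceil k/2\rceil$. By (5), $v_w^*$ is within $O(\tau^{k'})$ of $f_{u'}v_{\rm st}$. Therefore
$$\lambda_w=\ell_{uu'}(f_{u'}v_{\rm st})\,[1+O(\tau^{k/2})].\tag{A1}$$

*The entropy.* We have $\ln\lambda_w=\sum_i\ln\ell_{x_i}(f_{x_1\cdots x_{i-1}}v_w^*)$. Rotating $w$ preserves $\lambda_w$ and permutes these terms, so
$$a_k=-\sum_{|w|=k}\lambda_w\ln\ell_{x_k}(f_{x_1\cdots x_{k-1}}v_w^*).$$
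Let $I(u')\ge0$ be minus the logarithm of the stationary conditional probability of the last symbol of $u'$ given its other symbols. By (5), the logarithm in the last display equals $-I(u')+O(\tau^{k/2})$. Summing (A1) over $u$ gives
$$\sum_u\lambda_{uu'}=\ell_{u'}(\mathbb P^{|u|}f_{u'}v_{\rm st})[1+O(\tau^{k/2})]=P(u')[1+O(\tau^{k/2})].$$
Thus $a_k=\sum_{u'}P(u')I(u')+O(\tau^{k/2})$, where we used that the sum is at most $\ln M$.

This sum is the entropy of a symbol conditioned on its $k'-1$ predecessors. By (5), conditioning on further predecessors changes the logarithm of the conditional probability by $O(\tau^{k/2})$. Hence $a_k=h+O(\tau^{k/2})$.

*The generating function.* On functions over $\mathcal V$ define
$$\mathcal R\phi(v)=\sum_x\ell_x(v)^n\phi(f_xv).$$
Let $\mathcal K_a$ be the cone of positive functions whose logarithm is $a$-Lipschitz for $d$. By (5), $\mathcal R$ maps $\mathcal K_a$ into $\mathcal K_{n+\tau a}$. Take $a=2n/(1-\tau)$. In the Hilbert metric of $\mathcal K_a$, the smaller cone has diameter at most $2\ln\frac{3+\tau}{1-\tau}+8a\ln R$, by the standard cone estimate [17].

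Birkhoff's theorem now gives an eigenfunction $\phi_0\in\mathcal K_a$ with eigenvalue $\Lambda_0$, and $\tau_2=\tau_2(R,n)\in[\tau,1)$, such that
$$\mathcal R^j\phi=\Lambda_0^j\,\mu(\phi)\,\phi_0\,[1+O(\tau_2^j)]\qquad\text{uniformly for }\phi\in\mathcal K_a .$$
The functional $\mu(\phi)=\lim_j\Lambda_0^{-j}\mathcal R^j\phi/\phi_0$ is additive, homogeneous and monotone, and $\mu(\phi_0)=1$.

We have $\sum_u\ell_{uu'}^n=\mathcal R^{|u|}\ell_{u'}^n$ and $\ell_{u'}^n\in\mathcal K_a$. So (A1) yields
$$Z_k(n)=\Lambda_0^{|u|}\,\mu\Big(\sum_{u'}\phi_0(f_{u'}v_{\rm st})\,\ell_{u'}^n\Big)[1+O(\tau_2^{k/2})].$$
By (5), the argument of $\mu$ equals $\mathcal R^{k'}\phi_0=\Lambda_0^{k'}\phi_0$ up to a factor $1+O(\tau^{k/2})$. Hence $Z_k(n)=\Lambda_0^k[1+O(\tau_2^{k/2})]$ and $\Lambda_0=\Lambda(n)$. Finally, $\mathcal R1$ lies between $1$ and $M^{1-n}$, and therefore so does $\Lambda(n)$. ∎

## Appendix B: Proof of Lemma 2.

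Multiplication by $b(y)$ is an operator $M_b$ on $\mathcal F$ of norm at most $1/8$. The binomial series gives $\|(1+M_b)^t\|\le(8/7)^{|t|}$. Expanding $\phi$ in homogeneous parts, we have
$$\mathcal C^t=\sum_{k\ge0}\sum_{i=0}^k\binom ki(1+M_b)^{t-k}X_{ki},\qquad X_{ki}\phi(y)=\phi_k\big(e^{\otimes(k-i)}\otimes(Ny)^{\otimes i}\big).$$

The operator $X_{ki}$ first contracts $\phi_k$ with $e^{\otimes(k-i)}$, an operation of norm at most $8^{-(k-i)}$. It then applies the transpose of the $i$th symmetric power of $N$. The singular values of that power are the monomials of degree $i$ in the singular values $\sigma_l$ of $N$. Since $4\sigma_l\le1/2$ and $\sum_l\sigma_l^\alpha\le C_0^\alpha$,
$$\sum_{i\ge0}4^{i\alpha}\|{\rm Sym}^iN\|_\alpha^\alpha=\prod_l\big[1-(4\sigma_l)^\alpha\big]^{-1}\le C ,$$
with $C$ independent of the dimension. Hence $\|X_{ki}\|_\alpha\le C4^{-k}$. Using $\binom ki\le2^k$, we obtain
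$$\|\mathcal C^t\|_\alpha^\alpha\le C\,(8/7)^{\alpha|t|}\sum_{k\ge0}(k+1)(4/7)^{\alpha k}.$$
The series converges, which proves the first claim.

For the trace we use Ruelle's formula, in the form given in Theorem 4.2 of [18]. Let $f$ and $g$ be holomorphic near the closed unit ball, and let $f$ map it into its interior. Then $\phi\mapsto g\cdot(\phi\circ f)$ is trace class on the Hardy space of the ball, with trace $g(y_*)/\det[1-f'(y_*)]$. Products of our operators satisfy these conditions.

The monomials in orthonormal coordinates form an orthogonal basis both of the Hardy space and of $\mathcal F$. In either space the trace is the sum, over all monomials, of the coefficient of that monomial in its own image. The two traces therefore coincide. ∎
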